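# SHORT PROOFS OF SUFFICIENT CONDITIONS, AND OF NECESSARY CONDITIONS UNDER A STABILITY HYPOTHESIS, FOR OPTIMAL CONTROL OF QUASILINEAR PARTIAL DIFFERENTIAL SYSTEMS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Derzko, Sethi and Thompson gave a maximum principle for quasilinear partial differential systems and showed it to be sufficient under concavity. Assuming, as they do, that the state and adjoint functions exist, we deduce both parts from one identity. Sufficiency needs no envelope theorem and no differentiability of the maximized Hamiltonian. Necessity is proved under a boundedness condition and the hypothesis, tacit in their derivation, that the state responds to first order to a change of control. An example shows that necessity is false without some such hypothesis. When the operator has positive order and its principal part is nonzero almost everywhere, an elementary construction derives the hypothesis from a priori bounds on the state equation.

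**KEY WORDS:** Optimal control; Distributed parameter systems; Maximum principle; Increment formula

## 1. Introduction

We consider the problem

$$\max J(u)=\int_\Omega F(x,u,t)\,d\omega+\int_{\partial\Omega}G(x,t)\cdot\nu\,d\sigma \tag{1.1}$$

subject to

$$Ax=f(x,u,t)\ \text{ in }\Omega,\qquad Bx=g\ \text{ on }\partial\Omega,\qquad u(t)\in K. \tag{1.2}$$

Here $\Omega\subset\mathbb R^n$ has outward normal $\nu$, the set $K\subset\mathbb R^m$ is arbitrary, and $A$ and $B$ are linear differential operators. The main result of Derzko, Sethi and Thompson [6] is that an optimal control maximizes the Hamiltonian pointwise, and that the converse holds under concavity assumptions.

We write $J(u)-J(u^*)$ exactly as a single integral. Under concavity its integrand is nonpositive, which gives the sufficiency theorem of [6] with fewer hypotheses (Theorem 2). The mean value theorem, applied to the same integrand, gives necessity (Theorem 1).

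The necessary condition requires a qualification. Its derivation in [6] discards higher order terms without an estimate, and under the printed hypotheses alone the conclusion is false (Example 2). Theorem 1 therefore assumes a boundedness condition (B) and a condition (R), which says that the change of state is of first order and its square is negligible. If $A$ has positive order and its principal part is nonzero almost everywhere, we derive (R) from a priori bounds (S), regardless of the type of the equation. In that setting, Section 6 replaces boundedness by growth conditions.

Rigorous maximum principles are known for elliptic [2, 10], parabolic [4, 10, 13] and age-structured [3] equations. These works also construct the adjoint, and several allow state constraints or boundary controls, which we do not. The closest method is that of diffuse perturbations [4, 10, 13], which expands the perturbed state about a solution of the linearized equation. Our simplification is that only the size of the change of state is needed, and this can be read off from one explicit approximate solution. We use no linearized equation, compact embedding or Lyapunov convexity theorem.

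Several ingredients are old. Increment formulas go back to Rozonoer [14] and, for distributed systems, Egorov [7]; see [5] for a recent formula of a different kind. Rapid switching of controls is classical [8], and our approximate solution is a layered corrector of the sort used in homogenization (compare [11]). The sufficiency conditions descend from Mangasarian [12] and Arrow [1]. Seierstad and Sydsæter [15] showed for ordinary differential equations that the maximized Hamiltonian need not be differentiable, and Section 5 is a variant of their argument.

## 2. Preliminaries

As in [6], $\Omega$ is a piecewise smooth domain on which the divergence theorem holds. Let $\mu$ be the measure on $\overline\Omega$ equal to volume $d\omega$ on $\Omega$ and to area $d\sigma$ on $\partial\Omega$. We write $\|\cdot\|_p$ for the norm of $L^p(\mu)$. The volume and indicator of a set $E\subset\Omega$ are $|E|$ and $1_E$. The operator, of order $r$, and its formal adjoint are

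$$Ax=\sum_{|I|\le r}a_I\,\partial^Ix,\qquad A'\lambda=\sum_{|I|\le r}(-1)^{|I|}\partial^I(a_I\lambda),\qquad a_I\in C^{|I|}(\Omega).$$

### Green's formula

For $\partial^I=\partial_{k_1}\cdots\partial_{k_l}$, with $e_k$ denoting the coordinate vectors, put

$$\Gamma_I(y,\xi)=\sum_{i=1}^l(-1)^{i-1}(\partial_{k_1}\cdots\partial_{k_{i-1}}y)(\partial_{k_{i+1}}\cdots\partial_{k_l}\xi)\,e_{k_i}.$$

By the product rule, its divergence telescopes to $y\,\partial^I\xi-(-1)^l\xi\,\partial^Iy$. Thus $\Gamma_A(\lambda,\xi)=\sum_I\Gamma_I(a_I\lambda,\xi)$ satisfies

$$\int_\Omega(\lambda A\xi-\xi A'\lambda)\,d\omega=\int_{\partial\Omega}\Gamma_A(\lambda,\xi)\cdot\nu\,d\sigma. \tag{2.1}$$

### Switching on thin layers

The next lemma is used only to derive (R) from a priori bounds. Let $W$ be the space of functions in $W^{r,\infty}(\Omega)$ with compact support.

**Lemma.** *Suppose that $r\ge1$ and that the coefficients of order $r$ vanish simultaneously only on a null set. Let $h:\Omega\to\mathbb R$ be measurable, let $D\subset\Omega$ have positive measure, and let $1\le q<\infty$. Then there are $d>0$, sets $E_N\subset D$ with $|E_N|=d/N$, and functions $w_N\in W$ such that*

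$$\sup|w_N|+\|Aw_N-h1_{E_N}\|_{L^q(\Omega)}=O(1/N).$$

**Proof.** A nonzero polynomial is nonzero at some rational point. Hence, for some $\eta\in\mathbb Q^n\setminus\{0\}$, the function $a(t)=\sum_{|I|=r}a_I(t)\eta^I$ is nonzero on a subset of $D$ of positive measure. Shrink $D$ to a compact set of measure $d>0$ on which $a\ne0$ and $h$ is bounded.

Fix $N$. By mollifying $h1_D/a$, choose $b\in C_c^\infty(\Omega)$ with $\|ab-h1_D\|_{L^q(\Omega)}\le1/N$. Let $\chi$ be the indicator of $[0,1/N)+\mathbb Z$. A periodic function of mean zero has a periodic primitive of mean zero, so there is a periodic $P$ with $P^{(r)}=\chi-1/N$. Put

$$w_N(t)=k^{-r}b(t)P(k\eta\cdot t+s),\qquad E_N=\{t\in D:\chi(k\eta\cdot t+s)=1\}.$$

Every term of $Aw_N$ is $O(1/k)$ unless $r$ derivatives fall on $P$. So, with $\chi$ evaluated at $k\eta\cdot t+s$,

$$Aw_N-h1_{E_N}=(ab-h1_D)(\chi-1/N)-h1_D/N+O(1/k).$$

The first two terms are $O(1/N)$ in $L^q$. Choose $k$ so large that the $L^q$ norm of the last term and $\sup|w_N|$ are at most $1/N$ for all $s$. Finally, $|E_N|$ is continuous in $s$, and by Fubini's theorem its mean over $0\le s\le1$ is $d/N$. Choose $s$ at which this mean is attained. ∎

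## 3. The Optimal Control Problem

We keep the standing assumptions of [6]. The functions $F,f,G$ are continuously differentiable. Each admissible control, that is, each measurable $u:\Omega\to K$, determines a unique scalar state $x$ through (1.2), and the integrals in (1.1) exist. The Hamiltonian is $H=F+\lambda f$.

Fix a control $u^*$ with state $x^*$. Let $\lambda$ be a solution of the adjoint problem

$$A'\lambda=\partial_xH(x^*,u^*,\lambda,t)\quad\text{in }\Omega, \tag{3.1}$$

$$\Gamma_A(\lambda,\xi)\cdot\nu=\xi\,\partial_xG(x^*,t)\cdot\nu\quad\text{on }\partial\Omega\text{ whenever }B\xi=0. \tag{3.2}$$

As in [6], we assume that $\lambda$ exists and that (2.1) applies when $\xi$ is a difference of states.

To treat the interior and the boundary together, define

$$\Phi(y,v,t)=\begin{cases}H(y,v,\lambda(t),t),&t\in\Omega,\\ G(y,t)\cdot\nu(t),&t\in\partial\Omega.\end{cases}$$

We usually omit the argument $t$. Let $u$ be any control, $x$ its state, and $\xi=x-x^*$. Since $B\xi=0$, equations (2.1), (3.1) and (3.2) give

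$$\int_\Omega\lambda A\xi\,d\omega=\int\partial_x\Phi(x^*,u^*)\,\xi\,d\mu. \tag{3.3}$$

This is our only use of the adjoint problem, so for weak solutions (3.3) may serve as its definition. Now $F=H-\lambda f$ and $f(x,u)-f(x^*,u^*)=A\xi$. Therefore

$$\boxed{\,J(u)-J(u^*)=\int\big[\Phi(x,u)-\Phi(x^*,u^*)-\partial_x\Phi(x^*,u^*)\,\xi\big]\,d\mu.\,} \tag{3.4}$$

## 4. Derivation of Necessary Conditions

For $v\in K$ and measurable $E\subset\Omega$, let $u_{v,E}$ equal $v$ on $E$ and $u^*$ elsewhere. We use two hypotheses.

**(B)** $\Omega$ is bounded and $\mu$ is finite. The functions $x^*$ and $\lambda$ are bounded, and $u^*$ takes values in a compact subset of $K$. The functions $F,f,G$ and their $x$-derivatives are continuous up to $\partial\Omega$.

**(R)** For each $v\in K$ and each $D\subset\Omega$ of positive measure, there are sets $E_N$ of positive measure with $|E_N\setminus D|=o(|E_N|)$ such that the states $x^*+\xi_N$ of the controls $u_N=u_{v,E_N}$ are uniformly bounded and

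$$\|\xi_N\|_1=O(|E_N|),\qquad\|\xi_N\|_2^2=o(|E_N|).$$

Condition (R) covers the variations near a point used in [6]. Indeed, suppose that balls $E$ shrinking to almost any point give $\sup|\xi|\to0$ and $\|\xi\|_1=O(|E|)$. Then (R) follows by centring the balls at a density point of $D$.

**Theorem 1.** *Assume (B) and (R). If $u^*$ is optimal, then*

$$H(x^*(t),u^*(t),\lambda(t),t)=\max_{v\in K}H(x^*(t),v,\lambda(t),t)\quad\text{for almost every }t\in\Omega. \tag{4.1}$$

**Proof.** Suppose not. Since $K$ is separable and $H$ is continuous in $v$, there are $v\in K$, $c>0$ and a set $D$ of positive measure on which

$$\Delta:=\Phi(x^*,v)-\Phi(x^*,u^*)\ge c.$$

Take $E_N$ from (R). By (3.4),

$$J(u_N)-J(u^*)=\int_{E_N}\Delta\,d\omega+\int\theta_N\xi_N\,d\mu, \tag{4.2}$$

where

$$\theta_N=\int_0^1\big[\partial_x\Phi(x^*+s\xi_N,u_N)-\partial_x\Phi(x^*,u^*)\big]\,ds.$$

As $\Delta$ is bounded, the first term on the right of (4.2) is at least $(c-o(1))|E_N|$.

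On the range of arguments involved, $\partial_x\Phi$ is bounded and is continuous in its first variable uniformly in all variables. So for each $\varepsilon>0$ there is $C_\varepsilon$, independent of $N$, with $|\theta_N|\le\varepsilon+C_\varepsilon(|\xi_N|+1_{E_N})$. Hence

$$\int|\theta_N\xi_N|\,d\mu\le\varepsilon\|\xi_N\|_1+C_\varepsilon\big(\|\xi_N\|_2^2+|E_N|^{1/2}\|\xi_N\|_2\big).$$

Since $\varepsilon$ is arbitrary, (R) shows that the second term is $o(|E_N|)$. Thus $J(u_N)>J(u^*)$ for large $N$, a contradiction. ∎

Condition (R) follows from the usual kind of stability, in which approximate solutions lie close to exact ones.

**(S)** For each $v\in K$ there are $C,\delta>0$ and $1\le q<\infty$ with the following property. If $|E|\le\delta$, then the state $x$ of $u=u_{v,E}$ satisfies $|x|\le C$ and

$$\|y-x\|_2\le C\,\|Ay-f(y,u)\|_{L^q(\Omega)} \tag{4.3}$$

for all $y=x^*+w$ with $w\in W$ and $|w|\le\delta$.

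**Corollary.** *Let $A$ be as in the Lemma, and assume (B) and (S). Then (R) holds. In particular, if $u^*$ is optimal, it satisfies (4.1).*

**Proof.** Given $v$ and $D$, apply the Lemma to $h=f(x^*,v)-f(x^*,u^*)$ and put $y=x^*+w_N$. Then

$$Ay-f(y,u_N)=(Aw_N-h1_{E_N})+\big(f(x^*,u_N)-f(x^*+w_N,u_N)\big).$$

Both terms are $O(1/N)$ in $L^q(\Omega)$. By (4.3),

$$\|\xi_N\|_2\le\|w_N\|_2+O(1/N)=O(1/N). \tag{4.4}$$

Since $|E_N|=d/N$ and $\mu$ is finite, this gives (R). ∎

**Example 1: an age-structured system.** Let $A=\partial_1+\partial_2$ on $(0,T_1)\times(0,T_2)$, with bounded values of $x$ prescribed on $t_1=0$ and $t_2=0$. Assume (B) and $|\partial_xf|\le L$. For each $v$, Gronwall's inequality along the characteristics bounds the states of the controls $u_{v,E}$ uniformly.

Put $z=y-x$ and $e=Ay-f(y,u)$. Then $|Az|\le L|z|+|e|$, and $z$ vanishes where a characteristic enters $\Omega$. So on each characteristic $\sup z^2\le C\int e^2$. Integration across the characteristics gives (4.3) with $q=2$, including the boundary part of the norm. Thus the Corollary applies.

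**Example 2: condition (R) cannot be deleted.** Take $\Omega=(0,1)$, $K=[0,\tfrac12]$, $G=0$ and

$$J(u)=\int_0^1(u-4x^2)\,dt,\qquad -x''=u^2-x^5,\qquad x'(0)=x'(1)=0.$$

Each control has exactly one state, namely the minimizer in $H^1(0,1)$ of the strictly convex coercive functional $\int(x'^2/2+x^6/6-u^2x)\,dt$. Replacing $x$ by $|x|$ does not increase this functional, so $x\ge0$.

Put $s=\int u^2\le\frac14$. Integrating the equation gives $\int x^5=s$ and $|x'|\le s$. Hence $\max x\ge s^{1/5}$ and $\min x\ge s^{1/5}-s\ge\frac12s^{1/5}$. It follows that

$$J(u)\le s^{1/2}-s^{2/5}\le0=J(0).$$

So $u^*=0$ is optimal, with $x^*=0$. The adjoint problem is $\lambda''=0$, $\lambda'(0)=\lambda'(1)=0$, and its solutions are the constants. The standing assumptions and (B) therefore hold. But whichever constant $\lambda$ is chosen, $H(0,v,\lambda,t)=v+\lambda v^2$ is positive for small $v>0$. Thus (4.1) fails for every adjoint function. This is an instance of the familiar failure of normal multiplier rules at a degenerate constraint [9].

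## 5. Sufficiency Conditions

None of (B), (R) and (S) is assumed in this section. Let $H^0(y,t)=\sup_{v\in K}H(y,v,\lambda(t),t)$. The boundary hypothesis is that every state $x$ satisfies

$$\big[G(x,t)-G(x^*,t)-(x-x^*)\,\partial_xG(x^*,t)\big]\cdot\nu\le0\quad\text{on }\partial\Omega. \tag{5.1}$$

This holds whenever $G\cdot\nu$ is concave in $x$.

**Theorem 2.** *Suppose that (4.1) and (5.1) hold and that $H^0(\cdot,t)$ is concave for almost every $t$. Then $u^*$ is optimal.*

**Proof.** On $\partial\Omega$ the integrand of (3.4) is nonpositive by (5.1). For $s>0$ we have $(1+s)x^*=sx+(x^*-s\xi)$. So at almost every point of $\Omega$, (4.1) and concavity give

$$(1+s)\Phi(x^*,u^*)\ge sH^0(x)+H^0(x^*-s\xi)\ge s\Phi(x,u)+\Phi(x^*-s\xi,u^*).$$

That is,

$$\Phi(x,u)-\Phi(x^*,u^*)\le\frac{\Phi(x^*,u^*)-\Phi(x^*-s\xi,u^*)}{s}.$$

As $s\downarrow0$, the right side tends to $\partial_x\Phi(x^*,u^*)\,\xi$. Hence the integrand of (3.4) is nonpositive in $\Omega$ too, and $J(u)\le J(u^*)$. ∎

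**Remark.** Formulas (4.3) and (5.3) of [6] evaluate $\partial_xG$ at the increment $\xi$ instead of at $x^*$. We have read them as misprints for (3.2) and (5.1), but the literal reading is also covered. Suppose that $\xi\,\partial_xG(\xi,t)=\Gamma_A(\lambda,\xi)$ whenever $B\xi=0$. Replacing $\xi$ by its multiples shows that $G(\cdot,t)$ is affine wherever some such $\xi(t)$ is nonzero. Then (3.2) holds, and (5.1) holds with equality.

## 6. Extensions

**I. Unbounded controls, states and adjoints.** Let $A$ be as in the Lemma and let $\mu$ be finite. Drop (B), and assume (S) without the bound $|x|\le C$. Suppose instead that for each $v$ there are $M\in L^2(\mu)$, $M_1\in L^q(\Omega)$ and a constant $C_1$ such that, for $u\in\{u^*(t),v\}$,

$$|\partial_x\Phi(x^*+z,u)|\le M+C_1|z|\quad(z\in\mathbb R),\qquad|\partial_xf(x^*+z,u)|\le M_1\quad(|z|\le1).$$

Then an optimal $u^*$ still satisfies (4.1).

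To see this, suppose not, and take $v,c,D$ as in the proof of Theorem 1. The proof of (4.4) is unchanged. Along $N=2^j$, the functions $\xi_N$ and $1_{E_N}$ tend to zero almost everywhere, and $\sum_j|\xi_{2^j}|\in L^2(\mu)$. Dominated convergence gives $\|\theta_N\|_2\to0$. By the Cauchy–Schwarz inequality, the right side of (4.2) is then at least $cd/N-o(1/N)$, which contradicts optimality.

**II. Affine boundary payoffs.** On any part of $\partial\Omega$ where $G\cdot\nu$ is affine in $x$, the function $\theta_N$ vanishes. That part may therefore be omitted from the norms in (R) and (S).

**III. Vector states.** Theorems 1 and 2 hold for vector valued $x$ with the same proofs. One applies (2.1) to each entry of the matrix $A$ and reads products as inner products. The Lemma and its Corollary are asserted only for scalar states.
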